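# What Sum and Mean Aggregation Have in Common: A Preservation Theorem for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the node classifiers that graph neural networks (GNNs) express uniformly with both sum and mean aggregation. A classifier is expressible by a simple sum GNN, with or without global readout, and by a mean GNN without readout if and only if it is definable in the modal logic of homogeneous linear inequalities between neighbour counts. This follows from a preservation theorem: whenever the answers of a sum GNN are invariant under rescaling neighbourhoods, the GNN is equivalent to a formula of this logic. The theorem covers real weights and all piecewise affine combination functions. Given a classification margin, it also covers activations such as sigmoid, tanh, and GELU. It yields a dichotomy for all averaging aggregation functions: sum subsumes such a function exactly when, on every finite set of inputs, it takes finitely many values and these are selected by linear inequalities. In particular, simple GNNs with sum and with mean are incomparable, as conjectured by Hauke and Wałęga.

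## 1 Introduction

Graph neural networks (GNNs) compute a vector for each node of a graph by repeatedly aggregating the vectors of its neighbours (Gilmer et al. 2017). The two most common aggregation functions are sum and mean. Sum retains the multiplicities of neighbours, whereas mean retains only their proportions (Xu et al. 2019), so sum is usually regarded as the stronger one.

Several results support this view. Sum GNNs express all mean classifiers on graphs of bounded size, and all mean classifiers definable in monadic second-order logic (Schönherr and Lutz 2026). On bounded features they approximate mean GNNs to any accuracy (Rosenbluth, Toenshoff, and Grohe 2023). With arbitrary combination functions they simulate mean GNNs exactly (Hauke and Wałęga 2026). The last simulation uses division, however, which *simple* GNNs, built from linear maps and ReLU, do not have. Hauke and Wałęga leave the simple case open. They conjecture that one particular mean classifier, $\mathrm{AVG}_{\mathrm{ratio}}$, is not expressible by simple sum GNNs, even with global readout.

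The uniform expressiveness of simple sum GNNs is hard to describe. With eventually constant activations, sum GNNs correspond to logics with linear counting constraints (Benedikt et al. 2024; Nunn et al. 2024). With ReLU they pass unbounded numbers between nodes and become strictly stronger (Barceló et al. 2026). For ReLU, characterisations by modal logics are known relative to first-order and monadic second-order logic (Barceló et al. 2020; Schönherr and Lutz 2026), neither of which can compare proportions. Further limitations have been shown for particular tasks (Khalife and Basu 2023; Grohe and Rosenbluth 2024). Kuusisto and Lutz (2026) survey the area.

In this paper we look for the entire boundary between the two aggregations, and ask:

- Which classifiers of mean GNNs are expressible by simple sum GNNs?
- Does the answer change with global readout, real weights, or other activations?
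- Which other ways of averaging over neighbours does sum subsume?

The answer to the first question is a logic, which we call *linear ratio modal logic* (LRML). Its modalities are homogeneous linear inequalities between numbers of neighbours, such as $2\,\#\varphi>\#\psi+\#\chi$. Writing AC and ACR for architectures without and with readout, we prove that

$$\text{simple ACR-GNN}(\mathtt{sum})\ \cap\ \text{AC-GNN}(\mathtt{mean})\ =\ \mathrm{LRML}.$$

A sum GNN can pass on unbounded counts, and a mean GNN can pass on arbitrarily precise proportions. The equality says that whatever both can decide is decidable by passing on a bounded number of bits.

The proof uses only one property of mean GNNs, namely their invariance under rescaling neighbourhoods. It therefore gives a preservation theorem like those of van Benthem (1983) and Rosen (1997), with sum GNNs in place of first-order logic. For the second question, readout and other standard activations add nothing (smooth activations are required to classify with a margin), and real weights only make the coefficients in the logic real. For the third, we give a necessary and sufficient condition. Max and median satisfy it, whereas mean and softmax do not.

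Section 2 fixes notation, and Section 3 introduces the invariance. In Section 4 we prove the preservation theorem (Theorems 10 and 11). In Section 5 we derive the equality above (Theorem 13), the conjecture (Corollary 15), and the dichotomy (Theorem 16). Section 6 lists what remains open.

## 2 Preliminaries

**Graphs** A *graph* $G=(V,E,\lambda)$ is finite, simple, and undirected, with labels $\lambda:V\to\{0,1\}^d$ for a fixed $d\geq1$. We write $N_G(v)$ for the set of neighbours of $v$, and call $(G,v)$ a *pointed graph*. Vectors are row vectors. Throughout, $\mathbb F$ is a subfield of $\mathbb R$.

**Graph Neural Networks** We use the classes of Hauke and Wałęga (2026). A layer of an AC-GNN applies a combination function to the vector of a node and an aggregate of the vectors of its neighbours. In an ACR-GNN it also receives a readout, which aggregates over all nodes. A classification function maps the final vector to a truth value. The aggregation is named in parentheses, and it maps the empty multiset to $0$.

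A GNN is *simple* if its combination functions are rational affine maps followed by ReLU, and it accepts when all final coordinates pass a threshold. As in Theorem 21 of Hauke and Wałęga, we also allow the activation $\mathbb 1_{>0}$ in simple GNNs.

**Sum Networks** Our upper bounds concern a wider class. A *sum network over $\mathbb F$* with $L\geq1$ layers computes $\lambda^{(0)}=\lambda$ and

$$\lambda^{(j)}(v)=\sigma_j\Big(\lambda^{(j-1)}(v)\mathbf A_j+\sum_{w\in N_G(v)}\lambda^{(j-1)}(w)\mathbf C_j+\sum_{w\in V}\lambda^{(j-1)}(w)\mathbf D_j+\mathbf b_j\Big),\tag{1}$$

with matrices and biases over $\mathbb F$. Its output $\mathcal N(G,v)=\lambda^{(L)}(v)$ is a single number. The network must be of one of two kinds.

- *Piecewise affine.* Each $\sigma_j$ is given by finitely many affine forms over $\mathbb F$ and, for each assignment of signs $-,0,+$ to them, an affine map over $\mathbb F$. It applies the map selected by the signs of the forms at its argument. Continuity is not required.
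- *Asymptotically affine.* Here $\mathbb F=\mathbb R$, and $\sigma_j$ applies a locally Lipschitz function to each coordinate. Each such function has constants $\mu_\pm,\nu_\pm$ for which it equals $\mu_\pm x+\nu_\pm+O(|x|^{-r})$ as $x\to\pm\infty$, for every $r$. Examples are the identity, ReLU, sigmoid, tanh, softplus, ELU, GELU, and SiLU.

As a classifier, $\mathcal N$ accepts $(G,v)$ if $\mathcal N(G,v)>0$. An asymptotically affine classifier must have a *margin*, that is, some $\gamma>0$ with $|\mathcal N(G,v)|\geq\gamma$ on all inputs. Piecewise affine classifiers need no margin. Every simple ACR-GNN($\mathtt{sum}$) is a piecewise affine sum network over $\mathbb Q$, since its classification function can be absorbed into $\sigma_L$.

**Logics** The formulae of $\mathrm{LRML}(\mathbb F)$ are

$$\varphi::=P_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid c_1\#\varphi_1+\dots+c_n\#\varphi_n>0,\qquad c_1,\dots,c_n\in\mathbb F.$$

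At a node $v$, the atom $P_i$ holds if $\lambda(v)_i=1$, and $\#\varphi$ is the number of neighbours of $v$ satisfying $\varphi$. The *depth* of a formula is the nesting depth of $\#$. We write LRML for $\mathrm{LRML}(\mathbb Q)$. It is a fragment of Presburger modal logic (Demri and Lugiez 2010). It contains modal logic ML, as well as the ratio modalities of Schönherr and Lutz (2026) with rational ratios.

A function on pointed graphs is *definable with depth $\ell$* if it takes finitely many values and the preimage of each is defined by an $\mathrm{LRML}(\mathbb F)$ formula of depth at most $\ell$.

**Expressive Power** Expressiveness is uniform, so one network or formula has to be correct on all pointed graphs. We identify a family of classifiers with the set of functions it computes, and use $\leq$, $<$, $=$, and $\cap$ accordingly.

## 3 Branched Coverings, Mean Aggregation, and Logic

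We begin with the invariance which distinguishes mean from sum.

**Definition 1.** *A* branched covering *$f:H\to G$ is a label-preserving map of nodes with the following property. Each node $x$ of $H$ has an integer* multiplicity *$m(x)\geq1$ such that the multiset $\{\!\{f(y)\}\!\}_{y\in N_H(x)}$ consists of exactly $m(x)$ copies of $N_G(f(x))$.*

*Let $\sim$ be the least equivalence relation with $(H,x)\sim(G,f(x))$ for all such $f$ and $x$. A function or class of pointed graphs is* ratio-invariant *if it respects $\sim$.*

These maps are a labelled form of the harmonic morphisms of Urakawa (2000) and Baker and Norine (2009). Unlike in the graph scaling of Schönherr and Lutz (2026), the multiplicity may vary between nodes. We do not require surjectivity, so the inclusion of $G$ in a disjoint union $G\uplus G'$ is a branched covering.

**Proposition 2.** *Suppose the aggregation functions of an AC-GNN are unchanged when all multiplicities in their input are multiplied by the same positive integer. Then its classifier is ratio-invariant. In particular, this holds for every AC-GNN($\mathtt{mean}$).*

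*Proof.* Let $f:H\to G$ be a branched covering. If every $x$ has the same vector as $f(x)$ before a layer, then the multiset aggregated at $x$ is $m(x)$ copies of the one aggregated at $f(x)$. Hence the vectors agree after the layer. □

The next result follows the usual translation of formulae into GNNs (Barceló et al. 2020).

**Proposition 3.** *Every $\mathrm{LRML}(\mathbb F)$ formula is expressible by an AC-GNN($\mathtt{sum}$) and by an AC-GNN($\mathtt{mean}$), both simple except that their weights lie in $\mathbb F$. For $\mathbb F=\mathbb Q$, the sum GNN needs only ReLU.*

*Proof.* We store truth values of subformulae in separate coordinates and evaluate them bottom-up. Either activation, applied to $x$, $1-x$, and $x+x'-1$, implements copying, negation, and conjunction.

Let $y=\sum_ic_i\#\varphi_i$. Sum aggregation provides $y$, and mean aggregation provides a positive multiple of $y$, so $\mathbb 1_{>0}$ evaluates the modality. Over $\mathbb Q$ we may take the $c_i$ to be integers, and then $\mathbb 1_{>0}(y)=\mathsf{ReLU}(1-\mathsf{ReLU}(1-y))$. □

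Although edges are undirected, the multiplicities of different nodes can be chosen independently.

**Lemma 4.** *Let $\Gamma$ be a graph and let $m$ assign positive integers to its nodes. There is a surjective branched covering $H\to\Gamma$ in which every node mapped to $x$ has multiplicity $m(x)$.*

*Proof.* Consider the grid $\prod_x\{1,\dots,m(x)\}$. An *$x$-line* is a set of $m(x)$ grid points that agree outside coordinate $x$. The nodes of $H$ are the pairs $(x,\ell)$ with $\ell$ an $x$-line. Such a node is mapped to $x$ and has the label of $x$.

Join $(x,\ell)$ and $(y,\ell')$ if $\{x,y\}$ is an edge of $\Gamma$ and $\ell$ meets $\ell'$. For a neighbour $y$ of $x$, each point of $\ell$ lies on exactly one $y$-line. These $m(x)$ lines are distinct, as they differ in coordinate $x$. □

## 4 Sum Networks and Linear Ratio Modal Logic

In this section we show that every pointed graph has $\sim$-equivalent copies on which a given sum network behaves like a fixed formula. Passing to well-chosen coverings is a familiar way of proving preservation theorems (Otto 2004). Analysing GNN features as polynomials in a size parameter is also known (Rosenbluth, Toenshoff, and Grohe 2023; Barceló et al. 2026), as is expanding linear GNNs along walks (Barceló et al. 2025). The new step is to choose the scales so that different walks cannot cancel and the dominant walk is determined by finitely much information.

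As an example, suppose the output at $v$ is $\sum_{w\in N_G(v)}y(w)$, where $y=\#P_1-\#P_2$. If some neighbour has $y>0$, then enlarging its neighbourhood drives the output to $+\infty$. Otherwise, if some neighbour has $y<0$, we can drive the output to $-\infty$. In the remaining case the output is $0$. All three cases are definable in LRML.

Fix a sum network $\mathcal N$ over $\mathbb F$ with $L$ layers. Two notions depend on its kind.

- A sequence $(\varepsilon_t)_{t\geq1}$ in $\mathbb F$ is *negligible* if it is eventually zero (piecewise affine case), or $O(t^{-r})$ for all $r$ (asymptotically affine case). Negligible sequences are closed under addition and under multiplication by polynomials in $\mathbb F[t]$. We write $\mathbf x_t\approx\mathbf y_t$ if each coordinate of $\mathbf x_t-\mathbf y_t$ is a negligible sequence in $\mathbb F$.
- A set $Y\subseteq[-\infty,\infty]$ *approaches* $y$ if $y$ is in its closure. In the piecewise affine case we also require $y\in Y$ when $y$ is finite. If $Y$ approaches every element of $Y'$, and $Y'$ approaches $y$, then $Y$ approaches $y$.

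We will study the set

$$\mathrm{Out}(G,v)=\{\mathcal N(H,w)\mid(H,w)\sim(G,v)\}$$

by running the network on infinitely large numbers.

**Definition 5.** *A* scale space *is a linearly ordered $\mathbb F$-vector space $S\supseteq\mathbb F$ in which each element outside $\mathbb F$ lies above all of $\mathbb F$ or below all of $\mathbb F$. Such an element $x$ is* infinite*, and $\mathrm{val}(x)=\pm\infty$ according to its sign. For $x\in\mathbb F$ we let $\mathrm{val}(x)=x$.*

The functions $\sigma_j$ extend to every scale space. A piecewise affine function uses the same forms and maps, with signs taken in $S$. An asymptotically affine activation is unchanged on $\mathbb R$, and sends an infinite $x$ of sign $\pm$ to $\mu_\pm x+\nu_\pm$. In both cases the coordinates of $\sigma_j(\mathbf x)$ lie in the span of $1$ and the coordinates of $\mathbf x$.

**Lemma 6.** *Let $S,T$ be scale spaces, and let $\Phi_t:S\to T$, for $t\geq1$, be linear maps with $\Phi_t(1)=1$. Suppose each infinite $x\in S$ satisfies one of the following:*

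- *(a) for all large $t$, the element $\Phi_t(x)$ is infinite and has the sign of $x$;*
- *(b) $\Phi_t(x)=p(t)$ for a non-constant $p\in\mathbb F[t]$ whose leading coefficient has the sign of $x$.*

*Then $\mathbf x_t\approx\Phi_t(\mathbf x)$ implies $\sigma_j(\mathbf x_t)\approx\Phi_t(\sigma_j(\mathbf x))$. Moreover, if $x_t\approx\Phi_t(x)$, then $\{\mathrm{val}(x_t)\mid t\geq1\}$ approaches $\mathrm{val}(x)$.*

*Proof.* The maps $\Phi_t$ commute with affine maps over $\mathbb F$, and they preserve the sign of any given element once $t$ is large. In the piecewise affine case, $\mathbf x_t=\Phi_t(\mathbf x)$ for large $t$. Hence $\mathbf x_t$ and $\mathbf x$ eventually select the same affine map, which gives the first claim.

In the asymptotically affine case, consider one coordinate $x$. If $x\in\mathbb R$, the claim follows from the local Lipschitz condition. If $x$ is infinite, the activation sends $x_t$ to $\mu_\pm x_t+\nu_\pm$ plus an error. This error is eventually zero in case (a). It is negligible in case (b), because $|x_t|$ grows at least linearly.

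The last claim is immediate from (a), (b), and $\Phi_t(1)=1$. □

We first remove the readout. The idea is to add so many further components to the input that the readouts become infinite constants, independent of the input.

**Lemma 7.** *There are a scale space $W$ and vectors $\mathbf b'_1,\dots,\mathbf b'_L$ over $W$ with the following properties.*

1. *$W$ has a finite basis $e_0=1,e_1,\dots,e_k$ in which the sign of a non-zero element is that of its last non-zero coordinate.*
2. *Let $\mathcal N'$ be given by (1) with $\mathbf D_j=0$ and biases $\mathbf b'_j$, evaluated in $W$. Then $\mathrm{Out}(G,v)$ approaches $\mathrm{val}(\mathcal N'(G,v))$ for every $(G,v)$.*

*Proof.* Enumerate all graphs up to isomorphism as $G_1,G_2,\dots$, and take commuting variables $X_1,X_2,\dots$. Of two monomials, let the larger be the one with the larger exponent at the first variable where they differ. Then $1$ is the least monomial.

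Every non-empty set of monomials of degree at most $L$ has a greatest element. To see this, list the indices of the variables of a monomial in non-decreasing order, with repetitions, and pad with $\infty$ to length $L$. Larger monomials have lexicographically smaller lists, and the lists are well-ordered.

Let $R$ be the space of possibly infinite $\mathbb F$-linear combinations of monomials of degree at most $L$. Each non-zero element has a leading monomial, and we give the element the sign of the corresponding coefficient. This makes $R$ a scale space.

Run (1) in $R$ on all the $G_m$ simultaneously, replacing the readout sum in layer $j$ by

$$\mathbf r_j=\sum_{m\geq1}X_m\sum_{w\in V(G_m)}\mathbf f_{j-1}(w),$$

where $\mathbf f_j(w)$ denotes the vector of $w$ after layer $j$ of this run. A monomial receives contributions only from the finitely many $m$ for which $X_m$ divides it. By induction, $\mathbf r_j$ and $\mathbf f_j(w)$ have degree at most $j$. So the run is well defined.

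Let $W$ be the span of $1$ and the coordinates of $\mathbf r_1,\dots,\mathbf r_L$, and let $\mathbf b'_j=\mathbf b_j+\mathbf r_j\mathbf D_j$. The run is then exactly that of $\mathcal N'$, and all its values lie in $W$. Gaussian elimination gives a basis $e_0=1,e_1,\dots,e_k$ with strictly increasing leading monomials and leading coefficients $1$. This proves the first item.

For the second item, let $G=G_i$. Choose $n\geq i$ such that the leading monomials of $e_0,\dots,e_k$ involve only $X_1,\dots,X_n$. Let $\Phi_t:R\to\mathbb F$ substitute

$$X_m\mapsto t^{(L+1)^{n-m}}\quad(m\leq n),\qquad X_m\mapsto0\quad(m>n).$$

Finitely many monomials survive. Their exponents become digits in base $L+1$, so larger monomials become higher powers of $t$. The leading monomial of every non-zero element of $W$ survives. Hence the restrictions of $\Phi_t$ to $W$ satisfy condition (b) of Lemma 6.

Let $U_t$ be the disjoint union of $\Phi_t(X_m)$ copies of $G_m$, for all $m\leq n$. We claim that the vector which $\mathcal N$ computes in layer $j$ at any copy of $w$ in $U_t$ is $\approx\Phi_t(\mathbf f_j(w))$. This holds for $j=0$. If it holds for $j-1$, then the readout sum in layer $j$ is

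$$\approx\sum_{m\leq n}\Phi_t(X_m)\sum_{w\in V(G_m)}\Phi_t(\mathbf f_{j-1}(w))=\Phi_t(\mathbf r_j),$$

and the claim for $j$ follows by linearity and Lemma 6. Thus $\mathcal N(U_t,v)\approx\Phi_t(\mathcal N'(G,v))$. Since $(U_t,v)\sim(G,v)$, the last part of Lemma 6 completes the proof. □

Next we give every node an infinite multiplicity of its own, and treat these multiplicities as non-commuting variables. Fix a graph $G=(V,E,\lambda)$ and a linear order on $V$. Order the words over $V$ by length, and words of equal length lexicographically.

For $j\leq L$, let $S_j$ be the $\mathbb F$-vector space with basis

$$\{e_a\pi\mid0\leq a\leq k,\ \pi\text{ a word over }V\text{ of length at most }j\}.$$

Order this basis first by $a$ and then by $\pi$. Give each non-zero element the sign of the coefficient of its leading basis element. Then $S_j$ is a scale space, and $W$ is its subspace belonging to the empty word.

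For $u\in V$, let $x\mapsto u\cdot x$ be the linear map $S_{j-1}\to S_j$ which prefixes every word with $u$. Define vectors over $S_j$ by $\mathbf h_0(u)=\lambda(u)$ and

$$\mathbf z_j(u)=u\cdot\!\!\sum_{w\in N_G(u)}\!\!\mathbf h_{j-1}(w),\qquad\mathbf h_j(u)=\sigma_j\big(\mathbf h_{j-1}(u)\mathbf A_j+\mathbf z_j(u)\mathbf C_j+\mathbf b'_j\big).\tag{2}$$

The following lemma realises this symbolic run on finite undirected graphs.

**Lemma 8.** *For every linear order on $V$ and every $v\in V$, the set $\{\mathrm{val}(\mathcal N'(H,w))\mid(H,w)\sim(G,v)\}$ approaches $\mathrm{val}(\mathbf h_L(v))$.*

*Proof.* Let $\Gamma$ have nodes $(u,i)$ for $u\in V$ and $0\leq i\leq2L$, labelled by $\lambda(u)$. Join $(u,i)$ and $(w,i')$ if $\{u,w\}\in E$ and $i'\equiv i\pm1\pmod{2L+1}$. The projection $\Gamma\to G$ is a branched covering with multiplicity $2$.

Let $\rho(u)\in\{1,\dots,|V|\}$ be the position of $u$ in the order. Put $B=|V|+1$, $K=B^{2L+1}$, and

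$$\kappa(u,i)=(i+1)K+\rho(u)B^{2L-i}.$$

Note that $\kappa(u,i)$ increases with $i$. By Lemma 4, there is a surjective branched covering $H_t\to\Gamma$ with multiplicity $t^{\kappa(u,i)}$ over $(u,i)$. Choose a node $v_t$ over $(v,L)$. Then $(H_t,v_t)\sim(G,v)$.

By induction on $j$, the network $\mathcal N'$ computes the same vector $\mathbf g^t_j(u,i)$ at all nodes over $(u,i)$, namely

$$\mathbf g^t_j(u,i)=\sigma_j\Big(\mathbf g^t_{j-1}(u,i)\mathbf A_j+t^{\kappa(u,i)}\!\!\sum_{w\in N_G(u)}\!\!\big(\mathbf g^t_{j-1}(w,i-1)+\mathbf g^t_{j-1}(w,i+1)\big)\mathbf C_j+\mathbf b'_j\Big).\tag{3}$$

For a word $\pi$ and $|\pi|\leq i\leq2L-|\pi|$, define a polynomial $p_{i,\pi}$ as follows. It is $1$ for the empty word, and

$$p_{i,u\pi}=t^{\kappa(u,i)}\,(p_{i-1,\pi}+p_{i+1,\pi}).$$

These polynomials have non-negative coefficients. As $\kappa$ increases with $i$, the highest power of $t$ arises by always moving from $i$ to $i+1$. So for $\pi=u_1\cdots u_r$ we have

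$$\deg p_{i,\pi}=K\sum_{s=1}^r(i+s)+\sum_{s=1}^r\rho(u_s)B^{2L-i-s+1}.$$

The second sum is less than $K$, and its base-$B$ digits are $\rho(u_1),\dots,\rho(u_r)$ followed by zeros. Therefore, for fixed $i$, the degree is strictly increasing in our order on words.

For $j\leq i\leq2L-j$, define a linear map $\Phi^i_t:S_j\to W$ by $\Phi^i_t(e_a\pi)=p_{i,\pi}(t)\,e_a$. Let $x\in S_j$ be infinite, with leading basis element $e_a\pi$. The coordinates of $\Phi^i_t(x)$ above $a$ vanish. Coordinate $a$ is a polynomial of degree $\deg p_{i,\pi}$ whose leading coefficient has the sign of $x$. If $a>0$, condition (a) of Lemma 6 holds. If $a=0$, then $\pi$ is non-empty and condition (b) holds.

For $x\in S_{j-1}$, the definition gives

$$\Phi^i_t(u\cdot x)=t^{\kappa(u,i)}\big(\Phi^{i-1}_t(x)+\Phi^{i+1}_t(x)\big).$$

Comparing (2) with (3) and applying Lemma 6, we obtain by induction on $j$ that

$$\mathbf g^t_j(u,i)\approx\Phi^i_t(\mathbf h_j(u))\qquad\text{whenever }j\leq i\leq2L-j.$$

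For $j=i=L$ this says $\mathcal N'(H_t,v_t)\approx\Phi^L_t(\mathbf h_L(v))$, and the last part of Lemma 6 applies. □

We are still free to choose the order on $V$. Let $q$ be a function from pointed graphs to a linearly ordered set. An order on $V$ is *compatible* with $q$ if $q(G,u)<q(G,w)$ implies $u<w$. Below, "determines" always refers to a fixed rule, independent of the graph and the order.

**Lemma 9.** *There is a function $q$, definable with depth $L$ and with linearly ordered range, such that $q(G,v)$ determines $\mathrm{val}(\mathbf h_L(v))$ whenever the order on $V$ is compatible with $q$.*

*Proof.* Let $x\in S_L$ be non-zero, with leading basis element $e_a\pi$. Its *signature* is the triple $(a,|\pi|,\text{sign of }x)$. The element $0$ has a signature of its own. There are finitely many signatures. We use the following observation.

$(\ast)$ If $c\in W$ and $z\in S_L$ involves only non-empty words, then $c$ and the signature of $z$ determine $\mathrm{val}(c+z)$, and hence the sign of $c+z$.

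This is clear for $z=0$. Otherwise $c+z$ is infinite. It has the sign of $z$, unless $c$ has a non-zero coordinate above the index $a$ in the signature of $z$, in which case it has the sign of $c$.

Write $\mathbf h_{\leq j}=(\mathbf h_0,\dots,\mathbf h_j)$ and $\mathbf z_{\leq j}=(\mathbf z_1,\dots,\mathbf z_j)$. All words in $\mathbf z_{\leq j}(u)$ begin with $u$. Linear forms below have coefficients in $\mathbb F$.

*Claim 1. For each $j\leq L$ there are a finite set $\Theta_j$ of linear forms and a finite set $\mathcal A_j$ of maps $\mathbf z\mapsto\mathbf c+\mathbf z\mathbf M$, with $\mathbf c$ over $W$ and $\mathbf M$ over $\mathbb F$, such that the following holds for all graphs, orders, and nodes $u$. The label $\lambda(u)$ and the signatures of $\theta(\mathbf z_{\leq j}(u))$, for $\theta\in\Theta_j$, determine some $\alpha\in\mathcal A_j$ with $\mathbf h_{\leq j}(u)=\alpha(\mathbf z_{\leq j}(u))$.*

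For $j=0$, take one constant map for each label. Let $j>0$, and consider a map in $\mathcal A_{j-1}$ that applies at $u$. By (2), every affine form in the argument of $\sigma_j$ can then be written as $c+\theta(\mathbf z_{\leq j}(u))$, with fixed $c\in W$ and fixed $\theta$.

In the piecewise affine case, we write the forms defining $\sigma_j$ in this way. By $(\ast)$, the corresponding signatures determine which affine map is applied. In the asymptotically affine case, we write the coordinates of the argument in this way. By $(\ast)$, the signatures determine for each coordinate whether the result is the activation's value at the real constant $c$, or which of the two affine maps is applied.

In both cases finitely many maps arise, and they form $\mathcal A_j$. We let $\Theta_j$ consist of $\Theta_{j-1}$ and all the forms $\theta$ used. This proves Claim 1.

*Claim 2. For each $j\leq L$ and each finite set $\Theta$ of linear forms, there is a function $q$, definable with depth $j$ and with linearly ordered range, such that the following holds. Under every compatible order, $q(G,u)$ determines $\lambda(u)$ and the signatures of $\theta(\mathbf z_{\leq j}(u))$ for all $\theta\in\Theta$.*

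For $j=0$, take the label, with any order on its range. Assume the claim for $j$, and let $\Theta$ be given for $j+1$. For $\theta\in\Theta$ and $\alpha\in\mathcal A_j$, write $\theta\circ\alpha=c_{\theta,\alpha}+\theta_\alpha$, where $c_{\theta,\alpha}\in W$ and $\theta_\alpha$ is linear. Let $q$ be the function which the claim for $j$ provides for $\Theta_j$ together with all the $\theta_\alpha$. We call its values *states*.

Fix an order compatible with $q$. By Claim 1, the state $r$ of a node $w$ determines its map $\alpha_r\in\mathcal A_j$. For each $\theta\in\Theta$, it also determines the signature of $y_w=\theta_{\alpha_r}(\mathbf z_{\leq j}(w))$. Let $n_r(u)$ be the number of neighbours of $u$ in state $r$. Since $\mathbf z_{\leq j+1}(u)=u\cdot\sum_{w\in N_G(u)}\mathbf h_{\leq j}(w)$, we have

$$\theta(\mathbf z_{\leq j+1}(u))=u\cdot\sum_rn_r(u)\,c_{\theta,\alpha_r}\ +\sum_{w\in N_G(u)}u\cdot y_w.\tag{4}$$

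Let $q'(G,u)$ consist of:

- the state $q(G,u)$;
- the set of states $r$ with $n_r(u)>0$;
- for each $\theta\in\Theta$, the signs of the $k+1$ coordinates of $\sum_rn_r(u)\,c_{\theta,\alpha_r}$.

Each of these coordinates is a homogeneous linear form in the numbers $n_r(u)$. Hence $q'$ is definable with depth $j+1$. Order its range by the first component, breaking ties in any fixed way. Then every order compatible with $q'$ is compatible with $q$.

It remains to determine the signature of (4) from $q'(G,u)$. The first term involves only the one-letter word $u$, and its signature is given by the third component of $q'$. The term $u\cdot y_w$ involves only words beginning with $uw$. So no two terms share a basis element, and nothing cancels.

If all $y_w$ vanish, which the second component of $q'$ tells us, we are done. Otherwise, consider the neighbours $w$ with $y_w\neq0$ whose signature has the lexicographically greatest pair $(a,|\pi|)$. The leading basis element of $\sum_wu\cdot y_w$ comes from the greatest of these neighbours. By compatibility, this neighbour has the greatest state among them. As the state of $w$ determines the signature of $y_w$, the set of neighbouring states determines the signature of $\sum_wu\cdot y_w$.

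Finally, the words in this sum have length at least two. Its signature and that of the first term therefore decide which of the two leads in (4). Thus $q'$ proves Claim 2 for $j+1$.

To finish, apply Claim 2 with $j=L$ to $\Theta_L$ together with the linear parts of the last coordinates of the maps in $\mathcal A_L$. By Claim 1 and $(\ast)$, the resulting function determines $\mathrm{val}(\mathbf h_L(v))$. □

The three reductions combine into our main technical result, which makes no invariance assumption on the network.

**Theorem 10.** *For every sum network $\mathcal N$ over $\mathbb F$ with $L$ layers there is a function $s$ from pointed graphs to $\mathbb F\cup\{\pm\infty\}$, definable with depth $L$, such that $\mathrm{Out}(G,v)$ approaches $s(G,v)$ for every $(G,v)$.*

*Proof.* Take $q$ from Lemma 9. Every graph has an order compatible with $q$, and we let $s(G,v)=\mathrm{val}(\mathbf h_L(v))$ under such an order. This is a function of $q(G,v)$, so it is definable with depth $L$.

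By Lemma 8, the values $\mathrm{val}(\mathcal N'(H,w))$ with $(H,w)\sim(G,v)$ approach $s(G,v)$. By Lemma 7, each of these values is approached by $\mathrm{Out}(H,w)=\mathrm{Out}(G,v)$. □

We obtain the preservation theorem, together with versions for partial specifications and for regression.

**Theorem 11.** *A classifier is ratio-invariant and computed by a sum network over $\mathbb F$ if and only if it is definable in $\mathrm{LRML}(\mathbb F)$. Moreover, let $\mathcal N$ be a sum network over $\mathbb F$ with $L$ layers.*

1. *If $\mathcal N$ is a classifier that accepts all of a ratio-invariant class $\mathcal K_+$ and rejects all of a ratio-invariant class $\mathcal K_-$, then so does an $\mathrm{LRML}(\mathbb F)$ formula of depth at most $L$.*
2. *If $f$ is a ratio-invariant real-valued function and $|\mathcal N-f|\leq\varepsilon$ everywhere, then $|s-f|\leq\varepsilon$ everywhere for an $\mathbb F$-valued function $s$ definable with depth $L$.*

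*Proof.* Take $s$ from Theorem 10. If $(G,v)\in\mathcal K_-$, all elements of $\mathrm{Out}(G,v)$ are at most $0$, so $s(G,v)\leq0$.

If $(G,v)\in\mathcal K_+$, all these elements are positive. In the piecewise affine case, $s(G,v)$ is one of them or $+\infty$. In the asymptotically affine case, $s(G,v)$ is at least the margin. So the formula defining $s>0$ proves the first item.

For the second item, $\mathrm{Out}(G,v)$ lies in the closed interval of radius $\varepsilon$ around $f(G,v)$, and hence so does $s(G,v)$.

The equivalence follows from the first item with complementary classes, and from Propositions 2 and 3. □

Taking $\varepsilon=0$ shows that a ratio-invariant function computed exactly by a sum network has finite range. If real coefficients are allowed in the logic, then the form of the readout is also irrelevant.

**Proposition 12.** *Modify a piecewise affine sum network over $\mathbb R$ by replacing its readout sums with arbitrary readout functions. If the resulting classifier is ratio-invariant, then it is definable in $\mathrm{LRML}(\mathbb R)$.*

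*Proof.* On $G_1\uplus\dots\uplus G_n$, the readouts can be absorbed into the biases. By invariance, the resulting network without readout computes the classifier on each of $G_1,\dots,G_n$. Only its biases depend on $n$. Their sequences define biases in a non-principal ultrapower of $\mathbb R$, and by Łoś's theorem the network with these biases computes the classifier on every graph.

Its values lie in the real span of $1$ and the entries of the biases, which is a finite-dimensional ordered real vector space. Such a space has a basis in which signs are given by the last non-zero coordinate: its positive cone lies on one side of a hyperplane, and we can continue inductively within that hyperplane. Writing all values in this basis gives a piecewise affine sum network over $\mathbb R$ for the same classifier. Now Theorem 11 applies. □

## 5 Comparison of Sum with Mean and Other Averages

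We can now identify the classifiers common to the two aggregations.

**Theorem 13.** *The following three families are equal:*

- *simple ACR-GNN($\mathtt{sum}$) $\cap$ AC-GNN($\mathtt{mean}$);*
- *simple AC-GNN($\mathtt{sum}$) $\cap$ simple AC-GNN($\mathtt{mean}$);*
- *LRML.*

*Proof.* The third family is contained in the second by Proposition 3, and the second in the first by definition. The first is contained in the third by Proposition 2 and Theorem 11, with $\mathbb F=\mathbb Q$. □

Inexpressibility of a ratio-invariant classifier is thereby a question about formulae, for which we have an elementary test. Call a subset of $\mathbb N^n\setminus\{\mathbf 0\}$ *polyhedral* if it is defined by a Boolean combination of homogeneous linear inequalities over $\mathbb F$.

**Lemma 14.** *Let $G_{x,y}$, for $x\in X$ and $y\in Y$, be graphs whose nodes are divided into a fixed finite set of sorts, some possibly empty. Suppose that each sort has a fixed label. Suppose also that, for each sort, the vector counting a node's neighbours of every sort is a function of $x$ alone or of $y$ alone.*

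*Then for every $\mathrm{LRML}(\mathbb F)$ formula there are finite partitions of $X$ and $Y$ such that its truth at a node depends only on the sort and on the blocks of $x$ and $y$. If $X=\mathbb N^n\setminus\{\mathbf 0\}$ and the functions of $x$ are linear, the blocks of $X$ can be chosen polyhedral.*

*Proof.* We use induction on the formula. Atoms need only the trivial partitions, and Boolean connectives need common refinements.

For a modality, start with partitions that work for all its subformulae. Fix a sort and a pair of blocks. The truth values of the subformulae are now fixed on every sort that occurs, so the inequality is a condition on $x$ alone or on $y$ alone. Refine the partitions by these finitely many conditions. In the linear case, the conditions on $x$ are homogeneous linear inequalities. □

The *$P$-ratio* of a node is the fraction of its neighbours satisfying $P$. The classifier $\mathrm{AVG}_{\mathrm{ratio}}$ accepts a node if the average $P$-ratio of its neighbours exceeds $\frac12$. A simple AC-GNN($\mathtt{mean}$) computes it by averaging twice. The next result confirms Hypothesis 18 of Hauke and Wałęga (2026).

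**Corollary 15.** *No sum network expresses $\mathrm{AVG}_{\mathrm{ratio}}$. Hence simple GNNs with sum and with mean are incomparable, both with and without readout.*

*Proof.* Let $X=Y=\mathbb Q\cap(0,1)$. In $G_{x,y}$, a node $v$ has exactly two neighbours $w$ and $w'$, and none of these three nodes satisfies $P$. For $x=a/b$ in lowest terms, attach to $w$ another $a$ leaves with $P$ and $b-a-1$ leaves without $P$. Then $w$ has $P$-ratio $x$. Treat $w'$ and $y$ in the same way. The node $v$ is accepted exactly when $x+y>1$.

Suppose a sum network expresses the classifier. By Theorem 11 it is definable, and Lemma 14 applies, with $v$, $w$, $w'$, and the four groups of leaves as sorts. Some $x<x'$ lie in the same block. But for $y=1-x$, the node $v$ is rejected in $G_{x,y}$ and accepted in $G_{x',y}$, a contradiction.

The other non-inclusion is Corollary 17 of Hauke and Wałęga (2026). □

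Max aggregation gives exactly ML (Cuenca Grau, Feng, and Wałęga 2026), and ML cannot express $\#P>\#\neg P$. So for simple AC-GNNs we have

$$\mathtt{max}=\mathrm{ML}\ <\ \mathrm{LRML}=\mathtt{sum}\cap\mathtt{mean},\qquad\mathrm{LRML}<\mathtt{sum},\qquad\mathrm{LRML}<\mathtt{mean}.$$

We next replace mean by an arbitrary average. An *averaging function* $\mathsf{agg}$ maps finite multisets over $\mathbb F$ to $\mathbb F$, satisfies $\mathsf{agg}(\{\!\{c\}\!\})=c$, and is unchanged when all multiplicities are multiplied by the same positive integer. It is applied to vectors coordinate-wise. We assume neither continuity nor computability.

We call $\mathsf{agg}$ *polyhedral* if, for all distinct $c_1,\dots,c_n\in\mathbb F$, it takes finitely many values on the non-empty multisets over $\{c_1,\dots,c_n\}$, each on a polyhedral set of multiplicity vectors. In the next theorem, simple GNNs have weights in $\mathbb F$ and may also use the identity activation.

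**Theorem 16.** *For an averaging function $\mathsf{agg}$, the following are equivalent:*

1. *for every label dimension, each simple AC-GNN($\mathsf{agg}$) classifier is computed by a sum network over $\mathbb F$;*
2. *for every label dimension, simple AC-GNN($\mathsf{agg}$) $\leq\mathrm{LRML}(\mathbb F)$;*
3. *$\mathsf{agg}$ is polyhedral.*

*Proof.* The first two items are equivalent by Proposition 2 and Theorem 11.

Assume the third item. We show by induction that the vector computed by each layer is a definable function. Suppose the previous layer has finitely many values, defined by $\varphi_1,\dots,\varphi_n$. Then each coordinate of the aggregate has finitely many values, selected by Boolean combinations of homogeneous linear inequalities in $\#\varphi_1,\dots,\#\varphi_n$. This includes isolated nodes, at which all these numbers vanish. The new vector is a function of the old vector and the aggregate, so it is definable. The second item follows.

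Assume the second item, and fix distinct $c_1,\dots,c_n$. For $x\in\mathbb N^n\setminus\{\mathbf 0\}$, write $\mathsf{agg}(x)$ for the value on the multiset with $x_i$ copies of $c_i$. Take $n$ one-hot labels. Let $G_{x,y}$ be the complete bipartite graph with $x_i$ left nodes and $y_i$ right nodes of the $i$th label. Lemma 14 applies, with a sort for each side and label.

Consider a network which replaces the $i$th label by $c_i$, aggregates once to obtain $z$, and aggregates the values $z$ to obtain $z'$. It accepts if $z-z'\geq0$ and $z'-z\geq0$. At a right node of $G_{x,y}$ we have $z=\mathsf{agg}(x)$. All its neighbours hold the value $\mathsf{agg}(y)$, so $z'=\mathsf{agg}(y)$. Thus the node is accepted exactly when $\mathsf{agg}(x)=\mathsf{agg}(y)$.

This classifier is definable, so Lemma 14 partitions the vectors $x$ into finitely many polyhedral blocks. Let $x,x'$ lie in one block. The right nodes of $G_{x,x}$ are accepted, hence so are those of $G_{x',x}$, and $\mathsf{agg}(x')=\mathsf{agg}(x)$. Therefore $\mathsf{agg}$ is constant on each block, which proves the third item. □

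Max, min, mid-range, and median are polyhedral. Mean and softmax aggregation (Li et al. 2020) are not, since they take infinitely many values already on multisets over $\{0,1\}$.

Finally, we show that Theorem 11 fails if we allow multiplication or drop the margin.

**Proposition 17.** *The classifier $\#P_1\cdot\#P_2>(\#P_3)^2$ is ratio-invariant and not definable in $\mathrm{LRML}(\mathbb R)$. It is computed by an AC-GNN($\mathtt{sum}$) with a polynomial combination function, and by an asymptotically affine sum network without a margin.*

*Proof.* Invariance and the polynomial network are immediate. If the classifier were definable, Lemma 14 applied to stars would make $\{x\mid x_1x_2>x_3^2\}$ polyhedral. By homogeneity, the same inequalities would define it on positive rational vectors.

A non-zero linear form vanishes at $(c^2,1,c)$ for at most two values of $c$. So there is a rational $c>0$ near whose point $(c^2,1,c)$ all the inequalities have constant truth values. The classifier is not constant near this point, a contradiction.

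For the last claim, let $x_i=\#P_i$. The activations $e^{-|x|}$ and $xe^{-|x|}$ compute the numbers $e^{-x_i}$ and $x_ie^{-x_i}$, which lie in $[0,1]$. The activation $\min(x^2,4)$ multiplies such numbers, via $4ab=(a+b)^2-(a-b)^2$. Hence a network can output $e^{-x_1-x_2-2x_3}(x_1x_2-x_3^2)$. □

## 6 Conclusions

We have shown that the ratio-invariant classifiers of simple sum GNNs are exactly those definable in LRML. On these classifiers, global readout and unbounded features give no additional power. This identifies what sum and mean aggregation have in common, and determines which averaging functions sum subsumes.

Three cases are not settled here.

- We do not characterise the overlap when the mean GNN also has a readout. Such GNNs need not be ratio-invariant, and they can test polynomial constraints on global proportions (Sälzer, Bergsträßer, and Lin 2026).
- Our translation of LRML into mean GNNs uses threshold activations. For mean GNNs with ReLU alone, Theorem 13 gives only an upper bound on the overlap, although Corollary 15 is unaffected.
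- We do not know whether Theorem 11 extends to networks which use both sum and max over neighbours.

## AI Declaration

This paper, including its results and proofs, was written by an AI system.
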